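# On Reward-Free RL with Function Approximation: Exponential Separations Between Single-Agent MDP and Markov Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free algorithms for zero-sum Markov games usually explore as one agent that controls both players, and their guarantees mirror those for single-agent MDPs. We show that, in general, neither problem reduces to the other. We construct a class of block MDPs with eight latent states per step, two actions per player and horizon $H$. In this class every reward can be optimized to accuracy $2^{-\Omega(H)}$ with no exploration, and to any accuracy $\varepsilon$ with $1/\varepsilon$ episodes. For the same dynamics, finding a $0.4$-approximate Nash equilibrium of one known zero-sum game takes $2^{\Omega(H)}$ episodes. A smaller version, whose Bellman backups are ReLU networks of polynomial size, gives a computational separation: reward-free RL takes polynomial time for the MDP, while the game is intractable if learning parity with noise is hard. A second class gives both separations in the opposite direction. Finally, we prove that games cost at most a factor of the logarithm of the class size more than MDPs, up to polynomial changes in horizon and accuracy. Our first construction attains this factor.

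## 1 Introduction

In reward-free reinforcement learning (RL), an agent first explores without seeing any reward. It is then given a reward function and must produce a good policy without further interaction. The usual explanation of why this works is that exploration collects a dataset covering every region that a reward could make relevant.

On that explanation, the same dataset should serve two competing players, and in the standard models it does. Bai and Jin (2020) and Liu et al. (2021) explore a tabular game by treating the pair of actions as one action. Qiu, Ye, Wang and Yang (2021) do the same with kernels and overparameterized neural networks, and obtain bounds of the same order for MDPs and zero-sum games. Each of these arguments depends on the structure of its model. To know what to expect from other function approximators, we need to answer the following question:

> *If a class of dynamics admits efficient reward-free RL for a single agent, must it admit efficient learning of zero-sum Markov games?*

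A counterexample faces two obstacles. First, the reward is arbitrary and may depend on the true dynamics, so it can direct the agent to any state that an opponent could exploit. Second, a player who remembers the opponent's moves can often reconstruct what the current state hides.

**Contributions.** We answer the question negatively, for both samples and running time, and we also refute its converse. We use two classes, the *parity lock* and the *joint lock*. Each has horizon $H=m+3$ and is indexed by an unknown key of $d$ bits.

| Class | Reward-free single-agent MDP | Reward-free zero-sum game |
|---|---|---|
| Parity lock, $d=2^m$ | at most $1/\varepsilon$ episodes, and none if $\varepsilon\ge 2^{4-m}$ | $2^{\Omega(H)}$ episodes |
| Parity lock, $d=m$ | polynomial time | hard under LPN |
| Joint lock, $d=2^m$ | $2^{\Omega(H)}$ episodes | $\widetilde O(H^3/\varepsilon)$ episodes |
| Joint lock, $d=m$ | hard under LPN | polynomial time |

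Here LPN is the standard assumption that learning parity with noise is hard. The sample bounds are unconditional. All lower bounds hold at constant accuracy, for a reward known in advance, and against policies that see the whole history.

The parity lock also shows that reward-free RL does not require coverage. It has a latent state that is reachable with probability one and that no efficient explorer learns to reach, yet rewards placed there are optimized.

We complement these results with an upper bound for every finite class $\mathcal P$. It shows that the factor $\log|\mathcal P|$ lost in the first row is the largest possible.

**Related Work.** Jin et al. (2020) formulated reward-free RL. Wang et al. (2020), J. Chen et al. (2022) and Kayal et al. (2025) study it for a single agent with linear, nonlinear and kernel function approximation. Cisneros-Velarde et al. (2022) use joint-action exploration for linear Markov games.

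The closest general result is due to F. Chen, Mei and Bai (2022). They show that estimating the model accurately under all policies suffices both for reward-free RL and for equilibrium learning. Our results show that neither of these two consequences implies the other. Miryoosefi and Jin (2021) reduce constrained RL to reward-free RL, and we rule out an analogous general reduction for games.

Other differences between MDPs and games are known. Cui and Du (2022) show that offline games need stronger coverage than offline MDPs. Bai, Jin and Yu (2020) use noisy parities to show that learning a best response can be computationally hard. Foster et al. (2023) relate equilibrium learning to the single-agent problems obtained by freezing the other players. We know of no earlier separation in which the single agent controls both players and must handle every reward.

Several ingredients are borrowed. Encrypting the latent states of a block MDP with noisy parities is due to Golowich, Moitra and Rohatgi (2024). Our key extraction adapts the search-to-decision reduction for LPN (Blum et al., 1993; Katz and Shin, 2006) and uses the algorithm of Goldreich and Levin (1989). Our general upper bound elicits values through prices, following Becker, DeGroot and Marschak (1964). Richens et al. (2025) use related either-or choices to extract a model from a goal-conditioned agent.

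## 2 Preliminaries

### 2.1 Markov Decision Process

Let the state space $\mathcal S$ and the action sets $\mathcal A,\mathcal B$ be finite, and let $H$ be the horizon. The dynamics $P$ consist of an initial distribution and transitions $P_j(\cdot\mid s,a,b)$. A reward is a sequence of functions $r_j:\mathcal S\times\mathcal A\times\mathcal B\to[0,1]$.

In the single-agent problem, one controller chooses $(a,b)$. A policy may depend on all past states and actions. It is *Markov* if it depends only on the current step and state. We write $V^\pi(r)$ for its expected return and $V^*(r)=\max_\pi V^\pi(r)$.

A *reward-free learner* for a known class $\mathcal P$ interacts with an unknown $P\in\mathcal P$ for $K$ episodes. It then receives $r$, which it may evaluate anywhere, and returns a policy $\hat\pi$. It has *accuracy* $\varepsilon$ if
$$\mathbb E\big[V^*(r)-V^{\hat\pi}(r)\big]\le\varepsilon\qquad\text{for all }P\in\mathcal P\text{ and all }r.$$
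Let $K_{\rm MDP}(\mathcal P,\varepsilon)$ be the smallest such $K$. As in the analysis of Qiu et al. (2021), the reward does not depend on the exploration data. Theorem 3.1(a) also covers the stronger requirement that all rewards be handled simultaneously. In running times, reward evaluations and arithmetic have unit cost.

### 2.2 Zero-Sum Markov Game

In the game, Player 1 chooses $a$ to maximize the return and Player 2 simultaneously chooses $b$ to minimize it. Both see all past states and actions. Define
$$\operatorname{Gap}(\pi,\nu)=\max_{\pi'}V^{\pi',\nu}(r)-\min_{\nu'}V^{\pi,\nu'}(r).$$
A learner for the game controls both players during exploration and returns a pair $(\hat\pi,\hat\nu)$. We define its accuracy and $K_{\rm game}(\mathcal P,\varepsilon)$ as above, using the expected gap.

### 2.3 Noisy Parity Encoding

Bits are added modulo two. An *LPN sample* for a key $k\in\mathbb F_2^d$ is a pair $(x,t)$, where $x\in\mathbb F_2^d$ is uniform, $t=k\cdot x+e$, and $e$ is an independent Bernoulli$(1/4)$ bit.

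**Assumption 2.1 (LPN).** For a uniformly random key, every polynomial-time algorithm distinguishes a stream of LPN samples from a stream of uniform pairs with advantage $o(1)$ as $d\to\infty$.

This assumption is used only for lower bounds on running time. Fix integers $m\ge10$ and $1\le d\le2^m$, and set
$$H=m+3,\qquad R=24m+1,\qquad n=3R,\qquad L=80m,\qquad \varepsilon_m=16\cdot2^{-m}.$$

A *block* is a list of $R$ pairs $(x,t)$. A key $k$ *decodes* a block as the majority of its $R$ bits $t+k\cdot x$. To *encode* a bit $\beta$, draw $R$ independent LPN samples conditioned on a majority of the noise bits being zero, and add $\beta$ to every $t$. We use two facts.

- **(F1)** The true key always decodes correctly. Any other key $k'$ decodes to a fair bit, because $R$ is odd and the bits $(k+k')\cdot x$ are independent, fair, and independent of the noise.
- **(F2)** By Hoeffding's inequality, dropping the conditioning changes the law of a block by at most $e^{-R/8}\le8^{-m}/3$ in total variation.

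For $\sigma\in\{0,1\}^3$, let $O_k(\sigma)$ be the law of three independent blocks encoding its three bits. This is a distribution on $\mathcal Z=(\mathbb F_2^d\times\mathbb F_2)^n$.

### 2.4 Two Classes of Dynamics

Each class has one model for each key. Steps are numbered $0,\dots,m+2$.

- At step $0$, the state is a *header* $w$ consisting of $L$ independent encodings of $0$. Actions at this step do not affect the dynamics.
- At step $j\in\{1,\dots,m+1\}$, there is a latent state $\sigma_j=(p_j,\ell_j,c_j)$, and the state is a fresh draw $z_j\sim O_k(\sigma_j)$. Each $c_j$ is a fresh fair bit. Initially $p_1=0$ and $\ell_1=1$.
- At step $m+2$, the state is a bit $y$.

In the **parity lock** $\mathcal P_{\rm par}$, the updates for $1\le j\le m$ and the final state are
$$p_{j+1}=p_j+b_j,\qquad \ell_{j+1}=\ell_j\mathbf 1\{b_j=c_j\},\qquad y=\mathbf 1\{a_{m+1}=p_{m+1}+\ell_{m+1}\}.$$
In the **joint lock** $\mathcal P_{\rm joint}$, they are
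$$p_{j+1}=0,\qquad \ell_{j+1}=\ell_j\mathbf 1\{a_j=b_j=c_j\},\qquad y=\ell_{m+1}.$$
These are MDPs because $z_j$ determines $\sigma_j$ for each fixed key. We say that the lock *opens* if $\ell_{m+1}=1$. We write $\mathcal P^+_{\rm par}$ for the parity lock whose state at step $j\le m+1$ is the whole sequence $(w,z_1,\dots,z_j)$.

A key *matches* a header if it decodes every block as $0$. By (F1), the true key always matches, and each wrong key matches with probability $2^{-L}$.

## 3 Single-Agent MDP Setting

### 3.1 Exploration and Planning

Our planners play optimally for the immediate reward at step $0$. This is optimal overall, so we omit that step from all values.

For the remaining steps we use backward induction. Fix observation laws $\mu(\sigma)$ and an operator $\operatorname{Op}$ on functions of $(a,b)$. The operator is the maximum, the minimax value, or evaluation at the action of a given policy. A *backup* sets $v_{m+2}(y)=\operatorname{Op}r_{m+2}(y,\cdot)$ and, for $j=m+1,\dots,1$,
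$$q_j(z,\sigma,a,b)=r_j(z,a,b)+\mathbb E[v_{j+1}(\sigma')\mid\sigma,a,b],$$
$$F_j(z,\sigma)=\operatorname{Op}q_j(z,\sigma,\cdot),\qquad v_j(\sigma)\approx\mathbb E_{z\sim\mu(\sigma)}F_j(z,\sigma).$$
Here $\sigma'$ is the next latent state, or $y$ when $j=m+1$. Note that $F_j\in[0,H]$.

An *exact* backup computes the last expectation. A *sampled* backup averages $\lceil\gamma^{-2}\ln(16H/\delta)\rceil$ simulated draws, so by Hoeffding's inequality all its errors are at most $\gamma H$ with probability at least $1-\delta$.

The *blind model* has the same latent dynamics, but its observations $z_j$ are uniform on $\mathcal Z$ and independent of everything else. It does not involve the key. A function $F:\mathcal Z\to[0,1]$ is *$\gamma$-balanced for $k$* if
$$\big|\mathbb E_{O_k(\sigma)}F-\mathbb E_{\rm unif}F\big|\le\gamma\qquad\text{for all }\sigma.$$
Lemma B.5 gives a procedure Extract that takes a list of test functions. With high probability, it returns the true key or correctly reports that all the tests are balanced. The algorithms use $\gamma=\varepsilon/(16H^2)$ and $\delta=\varepsilon/(20H)$.

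**Algorithm 1: Exploration Phase**

1. Play the action $(0,0)$ for $K$ episodes.
2. Return the $K$ headers.

**Algorithm 2: Planning Phase for Single-Agent MDP (parity lock)**

1. Run a sampled maximum backup in the blind model, obtaining $q^*,F^*,v^*$.
2. Let $\rho$ play a maximizer of $q_j^*(z_j,(p_j,0,0),\cdot)$, where $p_j=b_1+\dots+b_{j-1}$ is computed from its own actions. At the last step, $\rho$ maximizes the reward.
3. Run a sampled backup evaluating $\rho$ in the blind model, obtaining $F^\rho,v^\rho$.
4. Call Extract on the tests $F_j^*(\cdot,\sigma)/H$ and $F_j^\rho(\cdot,\sigma)/H$, for all $j$ and $\sigma$.
5. If it reports "balanced", return $\rho$. If it returns a key $k$, run a sampled maximum backup with $\mu=O_k$ and return the greedy policy, which decodes with $k$.

### 3.2 Theoretical Results for Single-Agent MDP

**Theorem 3.1.** Let $\varepsilon\in(0,1)$.

(a) There is a learner for $\mathcal P_{\rm par}$ with $\mathbb E\sup_r[V^*(r)-V^{\hat\pi}(r)]\le\varepsilon$. It uses no episodes if $\varepsilon\ge\varepsilon_m$, and at most $1/\varepsilon$ episodes otherwise.

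(b) Algorithms 1 and 2 have accuracy $\varepsilon$ on $\mathcal P_{\rm par}$ with $K=O(H^3\varepsilon^{-1}\log(H/\varepsilon))$. The returned policy keeps at most one bit of memory. If $d\le m$, the learner and its policy run in time $\operatorname{poly}(H,1/\varepsilon)$.

(c) There is a learner for $\mathcal P^+_{\rm par}$ with accuracy $\varepsilon$ that uses $O(H+1/\varepsilon)$ episodes and returns Markov policies.

For the lower bounds, call a learner *limited* in either of the following cases.

- **(S)** It uses $K$ episodes with $K+1\le d/(4000H^2)$. Its computation is unrestricted.
- **(T)** We have $d=m$, the learner and its policies run in time polynomial in $m$, Assumption 2.1 holds, and $m$ is sufficiently large.

A limited learner may know the reward in advance, and may be shown the latent states during exploration. Let $r^\circ$ be the reward that pays $y$ at the last step and zero before.

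**Theorem 3.2.** In either class, the joint policy returned by a limited learner opens the lock with probability at most $0.01$, on average over a uniform key. In particular, for some model in $\mathcal P_{\rm joint}$ its expected suboptimality for $r^\circ$ is at least $0.99$.

The policy $a_j=b_j=c_j$ opens the lock surely. Thus no limited learner can learn to cover the parity lock. Theorem 3.1 nevertheless applies to the reward $\mathbf 1\{\ell_{m+1}=1\}$, which for each key is a function of the state.

## 4 Zero-Sum Markov Game Setting

### 4.1 Exploration and Planning

For the joint lock we again explore with Algorithm 1.

**Algorithm 3: Planning Phase for Zero-Sum Markov Game (joint lock)**

1. Let $(\pi_j(\cdot\mid s),\nu_j(\cdot\mid s))$ be an equilibrium of the $2\times2$ matrix $r_j(s,\cdot,\cdot)$, chosen by a fixed rule. Let $g_j(s)$ be its value.
2. Call Extract on the tests $g_j$, $\pi_j(1\mid\cdot)$ and $\nu_j(1\mid\cdot)$, for $1\le j\le m+1$.
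3. If it reports "balanced", return $(\pi,\nu)$. If it returns a key $k$, run a sampled minimax backup with $\mu=O_k$. Return the policies that decode with $k$ and play an equilibrium of $q_j$.

### 4.2 Theoretical Results for Zero-Sum Markov Game

The next theorem and Theorem 3.1 together give our main separation.

**Theorem 4.1.** For every limited learner, there is a model in $\mathcal P_{\rm par}$ on which $\mathbb E\operatorname{Gap}(\hat\pi,\hat\nu)\ge0.49$ for the reward $r^\circ$. The same holds for $\mathcal P^+_{\rm par}$.

In particular, for $d=2^m$,
$$K_{\rm MDP}(\mathcal P_{\rm par},\varepsilon)\le\frac1\varepsilon\quad\text{for all }\varepsilon,\qquad\text{while}\qquad K_{\rm game}(\mathcal P_{\rm par},0.4)\ge\frac{2^{H-3}}{4000H^2}-1.$$

The next theorem and Theorem 3.2 give the opposite separation.

**Theorem 4.2.** Algorithms 1 and 3 have accuracy $\varepsilon$ for zero-sum games on $\mathcal P_{\rm joint}$ with $K=O(H^3\varepsilon^{-1}\log(H/\varepsilon))$. They return Markov policies. If $d\le m$, the learner and its policies run in time $\operatorname{poly}(H,1/\varepsilon)$.

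Our last result holds for arbitrary dynamics.

**Theorem 4.3.** Let $\mathcal P$ be any finite class with horizon $H$. Let $\varepsilon\in(0,1)$ and $\varepsilon_0=(\varepsilon/(288H^2))^2$. Then
$$K_{\rm game}(\mathcal P,\varepsilon)\le\Big\lceil8\ln\frac{4H|\mathcal P|^2}{\varepsilon}\Big\rceil\Big(K_{\rm MDP}(\mathcal P,\varepsilon_0)+\lceil1/\varepsilon_0\rceil\Big).$$

For the parity lock at constant accuracy, this bound is $d\cdot\operatorname{poly}(H)$, and Theorem 4.1 gives a lower bound of $d/(4000H^2)-1$. Hence the factor $\log|\mathcal P|$ is optimal up to powers of $H$. The bound also shows that when $d=m$ the game needs only polynomially many episodes, so its hardness there is purely computational.

## 5 Theoretical Analysis

### 5.1 Proof Sketches of Theorem 3.1 and Theorem 4.1

Under $r^\circ$, Player 1 must guess the parity of Player 2's moves, flipped if the lock opened. Player 2 can either follow the lock or play at random. Without the key these two behaviors look the same, so Player 1 wins about half the time. With the key, Player 1 always wins. This gives Theorem 4.1.

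The harder task is to show that a single agent can cope with every reward. There are two cases.

Suppose first that the value functions are balanced. The true model then behaves like the blind model. There, opening the lock only flips the parity, and an agent that is free to follow the lock is also free to choose the parity directly. Lemma B.1 makes this precise: the possible gain from the lock halves at each step backward. The agent can therefore ignore the lock.

Suppose instead that some value function is unbalanced. It then has a large Fourier coefficient at a frequency that identifies the key. The planner can evaluate this function, so it can list the few candidate keys and check them against headers.

Thus a reward that makes the key useful also reveals it. A best-responding opponent makes the key useful too, but the planner is not given that opponent's policy.

### 5.2 Proof Sketches of Theorems 3.2, 4.2 and 4.3

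Opening the joint lock requires the key, which gives Theorem 3.2. It also requires both players, so a balanced policy keeps it shut against any unilateral deviation. An unbalanced policy reveals the key. This gives Theorem 4.2.

For Theorem 4.3, we offer a single-agent planner a choice between two actions at varying prices. Its choices reveal the difference between their values, which lets us evaluate any fixed Markov policy. Finding an equilibrium requires only $2|\mathcal P|^2$ such evaluations, and they can share data.

## 6 Conclusion

Reward-free learning of MDPs and of zero-sum games can differ exponentially in either direction, even for block MDPs of constant rank. The matching guarantees known for tabular, linear and kernel models therefore depend on the structure of those models. Our classes are built for the purpose, and our efficient planner evaluates the reward at unvisited states. We leave open whether the computational separation persists when one dataset must serve all rewards simultaneously.

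## References

- Bai, Y. and Jin, C. (2020). Provable self-play algorithms for competitive reinforcement learning. arXiv:2002.04017.
- Bai, Y., Jin, C. and Yu, T. (2020). Near-optimal reinforcement learning with self-play. arXiv:2006.12007.
- Becker, G., DeGroot, M. and Marschak, J. (1964). Measuring utility by a single-response sequential method. *Behavioral Science* 9.
- Blum, A., Furst, M., Kearns, M. and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Chen, F., Mei, S. and Bai, Y. (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.
- Chen, J., Modi, A., Krishnamurthy, A., Jiang, N. and Agarwal, A. (2022). On the statistical efficiency of reward-free exploration in non-linear RL. arXiv:2206.10770.
- Cisneros-Velarde, P., Lyu, B., Koyejo, S. and Kolar, M. (2022). One policy is enough. arXiv:2205.15891.
- Cui, Q. and Du, S. (2022). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
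- Foster, D. J., Foster, D. P., Golowich, N. and Rakhlin, A. (2023). On the complexity of multi-agent decision making. *COLT*.
- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction. *FOCS*.
- Jin, C., Krishnamurthy, A., Simchowitz, M. and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Katz, J. and Shin, J. S. (2006). Parallel and concurrent security of the HB and HB+ protocols. *EUROCRYPT*.
- Kayal, A., Vakili, S., Toni, L. and Bernacchia, A. (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. arXiv:2502.07715.
- Liu, Q., Yu, T., Bai, Y. and Jin, C. (2021). A sharp analysis of model-based reinforcement learning with self-play. arXiv:2010.01604.
- Miryoosefi, S. and Jin, C. (2021). A simple reward-free approach to constrained reinforcement learning. arXiv:2107.05216.
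- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Qiu, S., Ye, J., Wang, Z. and Yang, Z. (2021). On reward-free RL with kernel and neural function approximations: single-agent MDP and Markov game. arXiv:2110.09771.
- Richens, J., Abel, D., Bellot, A. and Everitt, T. (2025). General agents contain world models. arXiv:2506.01622.
- Wang, R., Du, S., Yang, L. and Salakhutdinov, R. (2020). On reward-free reinforcement learning with linear function approximation. arXiv:2006.11274.

## Appendix A: Discussion of Function Space Complexity

For a fixed key, the eight laws $O_k(\sigma)$ have disjoint supports, and transitions depend on $z_j$ only through $\sigma_j$. Hence $\mathcal P_{\rm par}$ and $\mathcal P_{\rm joint}$ consist of block MDPs, with transition rank at most eight.

For every function $V$ and $1\le j\le m+1$, the backup $P_jV(z,a,b)$ is computed exactly by a ReLU network with three hidden layers and $O(dH)$ units:

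1. Each bit $t+k\cdot x$ is a piecewise linear function of an integer sum in $\{0,\dots,d+1\}$, and needs $d+1$ units.
2. The majority of $R$ bits with integer sum $S$ equals $(S-\frac{R-1}{2})_+-(S-\frac{R+1}{2})_+$.
3. Any function of the five bits $(\sigma,a,b)$ needs at most $32$ units.

At step $0$ the backup is constant. For $d=m$, these networks have size polynomial in $H$.

## Appendix B: Proofs of the Upper Bounds for the Two Classes

### B.1 Lemmas

In the first lemma, rewards may depend on the whole sequence $s=(z_1,\dots,z_j)$ of observations so far.

**Lemma B.1.** Consider the blind model of the parity lock, with a controller that also sees the latent states. Let $u$ be the optimal value when the start is changed to $\ell_1=0$.

(i) The optimal value from the true start is at most $u+2^{-m}$.

(ii) A policy that does not use $\ell$ or $c$ has values from the two starts that differ by at most $2^{-m}$.

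*Proof.* When $\ell=0$, the optimal value at step $j$ does not depend on $c$. Call it $U_j(s,p)$. Let $A_j(s,p)$ be the optimal value when $\ell=1$, averaged over $c$. We claim that
$$A_j(s,p)\le(1-\theta_j)U_j(s,p)+\theta_jU_j(s,p+1),\qquad\theta_j=2^{j-m-1}.\tag{1}$$
For $j=m+1$ this is an equality, since $y$ depends on the latent state only through $p+\ell$.

Assume (1) at step $j+1$. Fix $s$, put $\theta=\theta_{j+1}$, and define
$$o_b(p)=\max_ar_j(s,a,b)+\mathbb E_zU_{j+1}\big((s,z),p+b\big).$$
Then $U_j(s,p)=\max_bo_b(p)$, and
$$o_0(p)+o_1(p)=o_0(p+1)+o_1(p+1).\tag{2}$$
In latent state $(p,1,c)$, the action $b=c+1$ has value $o_b(p)$. By induction, the action $b=c$ has value at most $(1-\theta)o_b(p)+\theta o_b(p+1)$. Consider an optimal rule $c\mapsto b(c)$.

If the rule is a constant $b$, it agrees with $c$ with probability $1/2$. Therefore
$$A_j(s,p)\le(1-\theta/2)\,o_b(p)+(\theta/2)\,o_b(p+1),$$
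which implies (1).

Otherwise the rule is $b(c)=c$ or $b(c)=c+1$. In both cases, averaging over $c$ and using (2) gives
$$A_j(s,p)\le\tfrac12\big(o_0(p)+o_1(p)\big)\le\min\{U_j(s,p),U_j(s,p+1)\}.$$
This also implies (1).

Next, $|U_j(s,0)-U_j(s,1)|\le1$. This holds at step $m+1$ because the last reward lies in $[0,1]$, and the recursion for $U_j$ preserves it. Now (1) at $j=1$ and $p=0$ proves (i).

For (ii), couple the two starts with the same observations and coins. The actions through step $m+1$ agree, and they are independent of the bits $c_j$. The returns differ only if the lock opens, which has probability $2^{-m}$, and then they differ by at most one. ∎

**Lemma B.2.** Take any backup, and any model with the same latent transitions and observation laws $\mu'(\sigma)$. Suppose that
$$|v_j(\sigma)-\mathbb E_{\mu'(\sigma)}F_j(\cdot,\sigma)|\le\zeta\qquad\text{for all }j,\sigma.$$
For any initial latent distribution, let $\bar v=\mathbb Ev_1(\sigma_1)$. In that model:

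- for a maximum backup, every policy has value at most $\bar v+H\zeta$, and the greedy policy has value at least $\bar v-H\zeta$;
- for an evaluation backup, the evaluated policy has value within $H\zeta$ of $\bar v$;
- for a minimax backup, the pair that plays equilibria of $q_j$ has gap at most $2H\zeta$.

*Proof.* Set $q_{m+2}=r_{m+2}$ and $F_{m+2}=v_{m+2}$. Along the trajectory of any policy, telescoping gives
$$\mathbb E\sum_{j=1}^{m+2}r_j=\bar v+\sum_{j=1}^{m+1}\mathbb E[F_j-v_j]+\sum_{j=1}^{m+2}\mathbb E[q_j-F_j].\tag{3}$$
Given the past and $\sigma_j$, the observation has law $\mu'(\sigma_j)$. So the middle term has absolute value at most $H\zeta$.

For a maximum backup, the last term is nonpositive, and it vanishes for the greedy policy. For an evaluation backup, it vanishes for the evaluated policy. For a minimax backup, it is nonpositive when Player 2 plays the equilibria of $q_j$, and nonnegative when Player 1 does. ∎

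**Lemma B.3.** Suppose that the two blind backups in Algorithm 2 have errors at most $\gamma H$, and that all its tests are $\gamma$-balanced for the true key. Then
$$V^*(r)-V^\rho(r)\le8H^2\gamma+2^{1-m}.$$

*Proof.* Put $\eta=H^2\gamma$. From the start $\ell_1=0$, the bit $\ell$ stays zero and $q_j^*$ does not depend on $c$. So $\rho$ is greedy from that start, and Lemma B.2 shows that its blind value there is at least $u-2\eta$. Applying Lemmas B.1 and B.2 from the true start gives
$$\bar v^\rho\ge u-3\eta-2^{-m},\qquad\bar v^*\le u+\eta+2^{-m}.$$
Since the tests are balanced, Lemma B.2 applies to the true model with $\zeta=2\gamma H$. Hence $V^*(r)\le\bar v^*+2\eta$ and $V^\rho(r)\ge\bar v^\rho-2\eta$. Subtracting proves the lemma. ∎

**Lemma B.4.** For every $F:\mathcal Z\to[0,1]$ and every $\sigma$,
$$\sum_k\big(\mathbb E_{O_k(\sigma)}F-\mathbb E_{\rm unif}F\big)^2\le2^n.$$

*Proof.* Let $\phi_k$ be the density of $O_k(\sigma)$ with respect to the uniform law. It is a function of the $n$ bits $t_i+k\cdot x_i$, so $\phi_k\le2^n$ and $\|\phi_k-1\|_2^2\le2^n$. The Fourier support of $\phi_k-1$ lies in $\{0,(k,1)\}^n\setminus\{0\}$. These sets are disjoint for distinct keys, so the functions $\phi_k-1$ are orthogonal. Bessel's inequality gives the claim. ∎

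**Lemma B.5 (Extract).** Let $\gamma=\varepsilon/(16H^2)$ and $\delta=\varepsilon/(20H)$. There is a procedure that takes $O(H^3\varepsilon^{-1}\log(H/\varepsilon))$ headers and at most $16H$ tests $F:\mathcal Z\to[0,1]$, chosen independently of the headers. With probability at least $1-2\delta$, one of the following holds:

- it returns the true key;
- it reports "balanced", all tests are $\gamma$-balanced for the true key, and $\varepsilon\ge\varepsilon_m$.

If $d\le m$, its running time and number of test evaluations are $\operatorname{poly}(H,1/\varepsilon)$.

*Proof.* The procedure builds a list of at most $M$ keys and checks them against $\lceil\log_2(M/\delta)\rceil$ fresh headers. It returns a listed key that matches them all, and reports "balanced" if there is none. A wrong key survives with probability at most $\delta$.

If $\varepsilon<\varepsilon_m$, list all $2^d$ keys. Since $d\le2^m<16/\varepsilon$, the number of headers is as claimed. If $d\le m$, the list has fewer than $16/\varepsilon$ entries.

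Now let $\varepsilon\ge\varepsilon_m$, and put $\tau=\gamma/(2n)$. Since $4^m\ge12RH^2$ for $m\ge10$, we have $8^{-m}\le\tau/2$. Take $K_1=\lceil(2/\tau)\ln(2/\delta)\rceil$ headers. For each of them, each test $F$, each $\sigma$ and each position $i\le n$, do the following.

1. Add the bits of $\sigma$ to the labels $t$ in the header's first three blocks. Use the resulting pairs in the positions before $i$.
2. Fill the positions after $i$ with fresh uniform pairs, and draw $\xi$ uniformly from $[0,1]$.
3. Define $f(x,t)=\mathbf 1\{F(z)\ge\xi\}$, where $z$ has $(x,t)$ in position $i$.
4. Apply Lemma E.1 to $f$ with threshold $\tau$ and failure probability $\delta/2$. List $k'$ whenever the frequency $(k',1)$ is returned.

The list has size $\operatorname{poly}(H/\varepsilon)$, and building it takes time $\operatorname{poly}(d,H,1/\varepsilon)$. It remains to show that it contains the true key $k$ with probability at least $1-\delta$ when some test is unbalanced.

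Suppose that $F$ and $\sigma$ violate balance. By (F2), dropping the conditioning from $O_k(\sigma)$ leaves a difference of at least $\gamma/2$. The $n$ pairs are then independent. Replace them by uniform pairs one at a time, starting from the last. For some position $i$, the replacement changes $\mathbb EF$ by at least $\gamma/(2n)$.

An unconditioned pair encoding $\beta$ has density $1+\frac12(-1)^{\beta+k\cdot x+t}$. So the change at position $i$ equals $\pm\frac12\mathbb E\hat f(k,1)$, where $f$ is built from unconditioned samples. Thus $\mathbb E|\hat f(k,1)|\ge2\tau$. Since $|\hat f|\le1$, we have $|\hat f(k,1)|\ge\tau$ with probability at least $\tau$.

For an actual header, (F2) shows that this probability is at least $\tau-8^{-m}\ge\tau/2$. Hence one of the $K_1$ headers gives such an $f$, except with probability $\delta/2$. Lemma E.1 then lists $k$, except with probability $\delta/2$. ∎

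### B.2 Proof of Theorem 3.1

*Part (a).* Suppose first that $\varepsilon<\varepsilon_m$. Collect $\lceil(d+\log_2(H/\varepsilon))/L\rceil$ headers. This number is at most $1/\varepsilon$, because $d<16/\varepsilon$, $\varepsilon<1/64$ and $L=80m$. Except with probability $\varepsilon/H$, only the true key matches them all. The learner then plans exactly for every reward.

Now suppose that $\varepsilon\ge\varepsilon_m$. Given $r$, carry out lines 1–3 of Algorithm 2 with exact backups. Put $\gamma=2^{-m}/H^2$, and let $\Lambda$ be the set of keys for which some test in line 4 is not $\gamma$-balanced. This set depends only on $r$. There are at most $16H$ tests and eight latent states, so Lemma B.4 gives
$$|\Lambda|\le128H\cdot2^n/\gamma^2=128H^5\,2^{n+2m}\le2^{L-m}/H.$$

The returned policy reads the header of its own episode. If some key in $\Lambda$ matches it, the policy acts optimally for the first such key. Otherwise it follows $\rho$.

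A wrong key in $\Lambda$ matches with probability at most $2^{-m}/H$, which costs at most $2^{-m}$. Outside this event, the policy is optimal if the true key lies in $\Lambda$. If it does not, the policy follows $\rho$ and loses at most $10\cdot2^{-m}$ by Lemma B.3. Conditioning on the header is harmless, because the later dynamics and rewards do not depend on it. The total loss is at most $11\cdot2^{-m}\le\varepsilon$, for every key and every reward.

*Part (b).* The tests depend only on $r$ and the planner's coins, so Lemma B.5 applies. Extract and the at most three backups all succeed with probability at least $1-5\delta$. Failure costs at most $5\delta H=\varepsilon/4$.

On success, if the key is returned, Lemma B.2 bounds the loss by $2H^2\gamma=\varepsilon/8$. Otherwise $\varepsilon\ge\varepsilon_m$, and Lemma B.3 bounds the loss by $\varepsilon/2+\varepsilon/8$. The expected loss is therefore at most $\varepsilon$.

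Each test is evaluated with four reward queries, and $O_k(\sigma)$ can be sampled efficiently given $k$. This proves the time bound. The only memory that $\rho$ needs is $p_j$.

*Part (c).* For $\varepsilon<\varepsilon_m$, identify the key as in part (a). Otherwise, run the two exact blind backups with $s=(w,z_1,\dots,z_j)$ in place of $z$. Now $v_j(s',\sigma)$ also depends on the previous state $s'$, and identity (3) is unchanged.

The policy $\rho$ is deterministic, and $s$ contains all earlier states. So $\rho$ can recompute $p_j$ from $s$, which makes it Markov. For each fixed $w$, Lemma B.1 shows that $\rho$ is $2^{1-m}$-optimal in the blind model.

Define
$$e(k)=\sum\mathbb E_{s'\sim{\rm unif}}\Big|\mathbb E_{z\sim O_k(\sigma)}F_j\big((s',z),\sigma\big)-v_j(s',\sigma)\Big|,$$
where the sum runs over the two backups, the steps $j$ and the latent states $\sigma$. Lemma B.4 and Minkowski's inequality give
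$$\Big(\sum_ke(k)^2\Big)^{1/2}\le16H^2\,2^{n/2}.$$

An episode contains $R(L+3m+3)\le N_0:=2000H^2$ pairs. Under any policy, the law of $s'$ therefore has density at most $2^{N_0}$ with respect to the uniform law. Identity (3) now yields
$$V^*(r)-V^\rho(r)\le2^{1-m}+2^{N_0}e(k).$$
Let $\Lambda$ be the set of keys with $2^{N_0}e(k)>2^{-m}$. It has size $2^{O(H^2)}$. Since $L=80m$, a collection of $O(H)$ headers rules out all its wrong keys, except with probability $2^{-m}/H$.

If a key in $\Lambda$ survives, return an optimal Markov policy for it. Otherwise return $\rho$. The expected loss is at most $4\cdot2^{-m}\le\varepsilon$. ∎

### B.3 Proof of Theorem 4.2

Failure of Extract or of the backup costs at most $3\delta H\le\varepsilon/4$. On success, if the key is returned, the gap is at most $2H^2\gamma=\varepsilon/8$ by Lemma B.2.

Otherwise all tests are balanced and $\varepsilon\ge\varepsilon_m$. Let Player 1 use any policy against $\nu$. For $1\le j\le m+1$,
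$$\mathbb Er_j\le\mathbb Eg_j(z_j)\le\mathbb E_{\rm unif}g_j+\gamma.$$
Given everything before step $j$, the bit $c_j$ is fair. Since $\nu_j(1\mid\cdot)$ is balanced, the conditional probability that $b_j=c_j$ is at most $1/2+\gamma$. The lock therefore opens with probability at most $(1/2+\gamma)^m\le2^{1-m}$.

It follows that the return is at most $G+H\gamma+2^{1-m}$, where
$$G=\sum_{j=1}^{m+1}\mathbb E_{\rm unif}g_j+g_{m+2}(0).$$
By symmetry, the return of $\pi$ against any policy of Player 2 is at least $G-H\gamma-2^{1-m}$. The gap is at most $2H\gamma+2^{2-m}\le\varepsilon/2$. The sample and time bounds follow from Lemma B.5. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Lemmas

Consider the following experiment. Draw a uniform key and run a limited learner. Then play one test episode, in which each action comes from a returned policy, from a fair coin, or from the rule $b_j=c_j$. The *null experiment* is the same, except that every block is replaced by uniformly random pairs.

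**Lemma C.1.** In the test episode, the probability of each of the events $\{y=1\}$ and $\{\ell_{m+1}=1\}$ differs between the two experiments by at most $0.005$.

*Proof.* Given a stream of pairs, we can simulate the experiment without the key. The simulator runs the known latent dynamics itself. To produce a block for a bit $\beta$, it takes $R$ fresh pairs and adds $\beta$ to their labels. It uses $N\le2000H^2(K+1)$ pairs.

A uniform stream gives exactly the null experiment. By (F2), an LPN stream gives the real experiment up to total variation $N8^{-m}$.

In case (S), we have $N\le d/2$. The $N$ vectors $x$ are linearly independent except with probability $2^{N-d}$. When they are independent, the bits $k\cdot x$ are independent and fair for a uniform key. So the two streams are within total variation $2^{-d/2}$. The total difference is at most $2^{-d/2}+4^{-m}<0.005$.

In case (T), the simulator runs in polynomial time. Assumption 2.1 bounds its distinguishing advantage by $o(1)$, and $N8^{-m}=o(1)$. ∎

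### C.2 Proof of Theorem 3.2

Let the returned policy control both players in the test episode. In the null experiment, $b_j$ is independent of the fresh bit $c_j$ given the past. So the lock opens with probability at most $2^{-m}$. By Lemma C.1, the real probability is at most $2^{-m}+0.005<0.01$.

In the joint lock, the return under $r^\circ$ is the indicator that the lock opens. The optimal value is one for every key, which gives the second claim. ∎

### C.3 Proof of Theorem 4.1

For every key, Player 1 has a policy that decodes $p_{m+1}+\ell_{m+1}$ and always wins. Hence $\max_\pi V^{\pi,\hat\nu}(r^\circ)=1$.

Let $\nu^0$ play fair coins, and let $\nu^1$ play $b_j=c_j$. For each key, both are Markov policies. Therefore
$$\operatorname{Gap}(\hat\pi,\hat\nu)\ge1-\tfrac12\big(V^{\hat\pi,\nu^0}(r^\circ)+V^{\hat\pi,\nu^1}(r^\circ)\big).$$

In the test episode, let $\hat\pi$ face $\nu^I$ for a fair bit $I$. In the null experiment, the observations are independent of the latent states. The moves $b_1,\dots,b_m$ are independent fair bits for either value of $I$. So everything that Player 1 sees before choosing $a_{m+1}$, including the exploration data, is independent of $I$. In particular, the event $\{a_{m+1}=p_{m+1}\}$ is independent of $I$.

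If $I=1$, the winning action is $p_{m+1}+1$. If $I=0$, it is $p_{m+1}$, except with probability $2^{-m}$. Thus Player 1 wins the null experiment with probability at most $1/2+2^{-m}$.

By Lemma C.1, the real winning probability is below $0.51$. The expected gap therefore exceeds $0.49$ on average over keys, and hence for some key. Histories in $\mathcal P^+_{\rm par}$ carry the same information, so the proof covers that class as well. ∎

## Appendix D: Proof of the General Upper Bound

### D.1 Lemmas

In this appendix the class is arbitrary, and steps are numbered $1,\dots,H$.

**Lemma D.1.** Suppose that a single-agent learner has accuracy $\varepsilon_0$ with $K$ episodes. Then $K+\lceil1/\varepsilon_0\rceil$ reward-free episodes suffice to construct estimates $\widehat V^\pi(r)$ such that, for each fixed reward $r$ and joint Markov policy $\pi$,
$$\mathbb E\big|\widehat V^\pi(r)-V^\pi(r)\big|\le9H^2\sqrt{\varepsilon_0}.$$

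*Proof.* Fix a joint action $\alpha$, and let $\pi^0$ always play it. Run the learner's exploration phase, and collect $\lceil1/\varepsilon_0\rceil$ independent trajectories of $\pi^0$.

A Markov policy is a mixture of deterministic Markov policies, and we can mix the estimates in the same way. So assume that $\pi$ is deterministic. Let $Q_j^\pi$ be its action-value function, and define
$$\Delta_j(s)=Q_j^\pi(s,\pi_j(s))-Q_j^\pi(s,\alpha)\in[-H,H].$$
Telescoping along a trajectory of $\pi^0$ gives the performance difference identity
$$V^\pi(r)=\mathbb E_{\pi^0}\sum_{j=1}^H\big[r_j(s_j,\alpha)+\Delta_j(s_j)\big].\tag{4}$$

Fix $j$ and a price $\theta\in[-H,H]$. Define a reward that is zero before step $j$ and equals $r$ from step $j$ on. At step $j$, charge $\theta$ for any action other than $\alpha$. Also charge $2H$ for every action that is not *permitted*. The permitted actions are $\alpha$ before step $j$, either $\alpha$ or $\pi_j(s)$ at step $j$, and the action of $\pi$ afterward.

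This reward takes values in an interval of length at most $5H$. After rescaling, the planner returns a policy with expected suboptimality at most $5H\varepsilon_0$.

Modify that policy as follows. From the first time it would take a forbidden action, play $\alpha$ through step $j$ and follow $\pi$ afterward. Its value does not decrease, because returns without the $2H$ charges lie in an interval of length $2H$.

The modified policy follows $\pi^0$ before step $j$. Suppose that $\pi_j(s_j)\ne\alpha$, and let $Y_\theta$ be the probability that it chooses $\pi_j(s_j)$ given $s_1,\dots,s_j$. This number can be computed from the returned policy. Set
$$\widehat\Delta_j=\int_{-H}^HY_\theta\,d\theta-H,\qquad \omega_\theta=\big|Y_\theta-\mathbf 1\{\theta<\Delta_j(s_j)\}\big|.$$
If $\pi_j(s_j)=\alpha$, set both quantities to zero. With $W=\int_{-H}^H\omega_\theta\,d\theta$, we have $|\widehat\Delta_j-\Delta_j(s_j)|\le W$.

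The best permitted policy pays the price exactly when $\theta<\Delta_j(s_j)$. Comparing with it gives
$$\mathbb E\big[\,|\Delta_j(s_j)-\theta|\,\omega_\theta\big]\le5H\varepsilon_0.$$
Since $0\le\omega_\theta\le1$, we also have $\int|\Delta_j(s_j)-\theta|\,\omega_\theta\,d\theta\ge W^2/4$. Integrating over $\theta$ yields $\mathbb EW^2\le40H^2\varepsilon_0$, so $\mathbb EW\le7H\sqrt{\varepsilon_0}$.

Let $\widehat V^\pi(r)$ be the average of $\sum_j[r_j(s_j,\alpha)+\widehat\Delta_j]$ over the trajectories of $\pi^0$. By (4), replacing $\Delta_j$ by $\widehat\Delta_j$ contributes at most $7H^2\sqrt{\varepsilon_0}$ to the expected error. The averaged quantity lies in $[-H^2,H^2+H]$, so sampling contributes at most $2H^2\sqrt{\varepsilon_0}$. ∎

### D.2 Proof of Theorem 4.3

Collect $M=\lceil8\ln(4H|\mathcal P|^2/\varepsilon)\rceil$ independent copies of the data in Lemma D.1.

Given $r$, choose a Markov equilibrium $(\pi_{P'},\nu_{P'})$ of each model $P'\in\mathcal P$. Let $\operatorname{br}_{P''}$ denote a Markov best response computed in the model $P''$. In the true model,
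$$\operatorname{Gap}(\pi_{P'},\nu_{P'})=\max_{P''\in\mathcal P}\Big[V^{\operatorname{br}_{P''}(\nu_{P'}),\,\nu_{P'}}(r)-V^{\pi_{P'},\,\operatorname{br}_{P''}(\pi_{P'})}(r)\Big].\tag{5}$$
Indeed, no term exceeds the gap, and the true model attains it.

Over all $P'$, formula (5) involves at most $2|\mathcal P|^2$ joint Markov policies. None of them depends on the data. Estimate each value by the median of its $M$ estimates.

By Markov's inequality, each estimate is within $36H^2\sqrt{\varepsilon_0}=\varepsilon/8$ with probability at least $3/4$. By Hoeffding's inequality, all medians are within $\varepsilon/8$, except with probability $2|\mathcal P|^2e^{-M/8}\le\varepsilon/(2H)$.

On this event, every estimated gap is within $\varepsilon/4$. Return the pair with the smallest estimated gap. The true model's pair has gap zero, so the returned pair has gap at most $\varepsilon/2$. The failure event adds at most $\varepsilon/2$ in expectation. ∎

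## Appendix E: Other Supporting Lemmas

For $f:\mathbb F_2^N\to\mathbb R$, write $\hat f(\chi)=\mathbb E_x[f(x)(-1)^{\chi\cdot x}]$ with $x$ uniform.

**Lemma E.1** (Goldreich and Levin, 1989; see O'Donnell, 2014, Section 3.5). There is a randomized algorithm that takes query access to $f:\mathbb F_2^N\to\{0,1\}$ and parameters $\tau,\delta\in(0,1)$, and runs in time $\operatorname{poly}(N,1/\tau,\log(1/\delta))$. It returns at most $4/\tau^2$ frequencies. With probability at least $1-\delta$, they include every $\chi$ with $|\hat f(\chi)|\ge\tau$.
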